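\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bv}{{\bm v}}
\newcommand{\bx}{{\bm x}}
\allowdisplaybreaks

\begin{document}
\title{Distributed Attribute-Based Private Access Control with Polynomial Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed attribute-based private access control (DAPAC), each of $D$ non-colluding servers verifies one $K$-valued attribute of a user, must learn nothing about the others, and may use only the records that match the value it verified. The schemes proposed for this problem, and for its heterogeneous version with an additional central server (HetDAPAC), have queries of length exponential in $D$. The best one-round two-server private information retrieval protocol would reduce this only to quasi-polynomial. We show that polynomial communication suffices in both models, in one round and with perfect correctness, privacy and secrecy. For $D\geq3$ and a field with at least $D+2$ elements, our HetDAPAC scheme uploads $O(D^2K^2)$ symbols and has rate $\frac{1}{DK+1}$. The scheme of Meel and Ulukus has the higher rate $\frac1{K+1}$, but uploads more than $DK^D$ symbols. Our scheme also protects the records from a \emph{dishonest} user who sends arbitrary queries. Against such a user, for fixed $K$ and growing $D$, we attain the optimal rate up to a factor $1+o(1)$ with an upload of $O(D^3)$ symbols.
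\end{abstract}

\section{Introduction}
Attribute-based encryption \cite{SW} releases data to users according to their attributes. Its multi-authority form \cite{Chase} divides the verification among several authorities. Both rest on computational assumptions.

Jafarpisheh, Mirmohseni and Maddah-Ali \cite{JMM} introduced an information theoretic counterpart, called distributed attribute-based private access control (DAPAC). Every attribute vector labels one message. Each server verifies one $K$-valued attribute and then works only with the messages that carry the verified value. They achieved the rate $\frac1{2K}$, where the rate is the message length divided by the download cost. Meel and Ulukus \cite{MU24,MU25} proposed the heterogeneous model (HetDAPAC), in which $D$ sensitive attributes have dedicated servers and a central server verifies the rest. They achieved the rate $\frac1{K+1}$. These schemes cancel undesired messages by requesting matching linear combinations from different servers. The following example shows this step and two of its limitations.

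\begin{example}\label{ex:old}
Let $\bv\in[K]^D$ be the sensitive attributes of the user, where $[K]=\{1,\ldots,K\}$. To retrieve one sub-packet in \cite{MU24}, the user draws, for each $k\in[K]$, a uniform vector $h_k$ with one entry for each message whose first attribute is $k$. The central server returns the $K$ corresponding linear combinations, each under a one-time pad. Server~1 returns the combination given by $h_{v_1}+e_\bv$ under the matching pad, where $e_\bv$ is the unit vector at $\bv$. A subtraction gives the sub-packet of $W_\bv$.

First, this step uploads more than $K^D$ symbols, and it is performed $D$ times. Second, a user who sends $h_{v_1}+e_\bx$ instead, for any $\bx$ with $x_1=v_1$, obtains a sub-packet of $W_\bx$, and no server can notice. The secrecy constraint of \cite{MU24} covers only the prescribed queries.
\end{example}

The rate ignores the upload cost. This is justified only when a single message is longer than the query, which has one entry for every possible attribute vector. With 40 binary attributes, the queries of \cite{MU24} have more than $4\times10^{13}$ symbols. In this work, we ask whether information theoretic private access control is possible with total communication \emph{polynomial} in $D$ and $K$.

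Known results on private information retrieval (PIR) do not settle this question. For $n$ replicated messages, polylogarithmic communication is classical with $\Theta(\log n)$ servers \cite{CGKS}. Here, however, $s$ dedicated servers have in common only the messages that match all $s$ of their attributes, and none of them may learn which messages these are. Running an $s$-server protocol for every possibility costs a factor $K^{s-1}$, which is again exponential. With few servers, a long line of work, including \cite{Efr,DG,GR}, recently led to a one-round two-server protocol with communication $2^{O((\log\log n)^2)}$ \cite[Thm.~22]{PSM}. Using it in Example~\ref{ex:old}, and leaving secrecy aside, costs $K\cdot2^{O(\log^2(D\log K))}$ bits for a one-bit message. For fixed $K$, this quasi-polynomial bound is the best that we know how to obtain from earlier work.

Our main contribution is a one-round scheme with polynomial communication, with or without the central server. It uses many servers at once, although each message is accessible at a different and secret subset of them, and no server returns more than $K$ linear combinations. For binary attributes and one-bit messages, the total communication is $O(D^2\log D)$ bits. This is the order achieved in \cite{CGKS} by $\Theta(D)$ servers that can each use \emph{all} $2^D$ messages. The scheme also removes the second limitation in Example~\ref{ex:old}. For fixed $K$, it does so with asymptotically optimal download.

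The construction uses three known ideas. Jia and Jafar \cite{JJ} cancel each message among the servers that store it with the weights of a dual Reed--Solomon code. In their setting the storage pattern is public, and the query has entries for every message. Nonzero multiplicative masks hide queries in \cite{Efr,RTY}. Gertner, Ishai, Kushilevitz and Malkin \cite{GIKM} handle a dishonest user by disclosing the answer only if the queries are consistent. Our new ingredient is the identity in Lemma~\ref{lem:id}. We place the attributes on a cycle and count the runs on which the label of a message agrees with $\bv$. This count separates $W_\bv$ from the other messages, and it is smaller than the number of servers available to cancel the message. It is also a sum of local terms. Hence, exponentially many secret weights can be delivered as products of entries from a few small tables.

\section{System Model}
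We use the $(N,D,K)$ HetDAPAC system of \cite{MU24}, with dedicated servers $1,\ldots,D$ and central server $D+1$. The servers follow the protocol and do not collude. The messages $\mathcal W$ are independent and uniform in $\F^L$. For each retrieval, the servers share fresh common randomness $\mathcal S$, which is independent of the messages and attributes and is hidden from the user. Entropies are in $q$-ary units.

\subsubsection{Verification Phase}
The central server verifies $N-D$ attributes and announces them to the other servers. Messages that do not match them are never used, so we label the remaining messages $W_\bx$, $\bx\in[K]^D$. Server $n\in[D]$ verifies and learns the entry $v_n$ of the user's vector $\bv\in[K]^D$. The labels accessible at the servers are
\begin{align}
\mathcal X_n=\{\bx: x_n=v_n\},\ n\in[D],\qquad \mathcal X_{D+1}=[K]^D.
\end{align}
Removing the central server gives the $(D,K)$ DAPAC system.

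\subsubsection{Message Retrieval Phase}
The user generates queries $Q=(Q_n)_n$ independently of $(\mathcal W,\mathcal S)$. Server $n$ returns an answer $A_n$ of fixed length. This answer is a function of $Q_n$, $\mathcal S$, the messages with labels in $\mathcal X_n$ and, if $n\in[D]$, the value $v_n$. Write $A=(A_n)_n$, and let $\mathcal W_{\bar\bv}$ denote all messages other than $W_\bv$.

\emph{Attribute privacy} requires that the distribution of $Q_n$ depend on $\bv$ only through $v_n$ for $n\in[D]$, and not depend on $\bv$ for $n=D+1$. \emph{Correctness} and \emph{database secrecy} require that, for every $\bv$,
\begin{align}
H(W_\bv|Q,A)=0,\qquad I(\mathcal W_{\bar\bv};Q,A)=0. \label{eq:req}
\end{align}

A \emph{dishonest user} cannot falsify its attributes, but it may send an arbitrary query to each server. It may contact the servers one at a time and choose each query after seeing the earlier answers. Its view consists of its own randomness and the answers. A scheme is \emph{secure against a dishonest user} if, for every $\bv$ and every such strategy,
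\begin{align}
I(\mathcal W_{\bar\bv};\text{view})=0. \label{eq:dis}
\end{align}

The \emph{upload} and \emph{download} costs are the total numbers of $\F$ symbols in the queries and in the answers. The \emph{rate} $R$ is $L$ divided by the download cost.

\section{Main Results}
In Theorems~\ref{thm1} and~\ref{thm2}, let $D\ge3$, $K\ge2$, $L\ge1$ and $q\ge D+2$. The integer $M$ is a design parameter, with $1\le M\le D$ for HetDAPAC and $1\le M\le D/2$ for DAPAC. Put $b=\lceil D/M\rceil$.

\begin{theorem}\label{thm1}
For a user who follows the protocol, the following rates and upload costs are achievable:
\begin{align}
\text{HetDAPAC:}&\quad R=\frac1{MK+1},\quad M(M+1)K^{b+1},\\
\text{DAPAC:}&\quad R=\frac1{2MK},\quad 2M^2K^{b+2}.
\end{align}
\end{theorem}

The proof of Theorem~\ref{thm1} is given in Section~\ref{sec:ach}.

\begin{remark}
The choice $M=1$ gives the rates of \cite{MU24} and \cite{JMM}. Multiplying the download by at most $M$ divides the exponent of the upload by about $M$. At the largest $M$, the upload is $O(D^2K^2)$ for HetDAPAC and $O(D^2K^5)$ for DAPAC, and the download is at most $(DK+1)L$.
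\end{remark}

\begin{theorem}\label{thm2}
There are schemes secure against a dishonest user with the following rates and upload costs. For HetDAPAC,
\begin{align}
R=\frac1{D+1+M(K-1)},\qquad M(M+13)K^{b+1}.
\end{align}
For DAPAC,
\begin{align}
R=\frac1{D+2M(K-1)},\qquad M(2M+12)K^{b+2}.
\end{align}
The common randomness is at most an absolute constant times the sum of these upload and download costs.
\end{theorem}

The proof of Theorem~\ref{thm2} is given in Section~\ref{sec:dis}. With $M=D$, the HetDAPAC scheme has rate $\frac1{DK+1}$. For 40 binary attributes, it uploads at most 8480 symbols.

\begin{remark}\label{rmk:any}
The proofs show that, for every fixed database, the distribution of the user's view depends on the database only through $W_\bv$. Thus, the messages need not be uniform or independent. They may be single bits, and then $q=O(D)$ gives a HetDAPAC scheme with $O(D^2K^2\log D)$ bits of total communication. They may equal a secret when $\bx$ satisfies an arbitrary access policy, and zero otherwise. Most of them may be absent (zero), in which case the servers compute only on the records that exist.
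\end{remark}

Two elementary lower bounds serve as benchmarks. They are proved in Section~\ref{sec:conv}.

\begin{theorem}\label{thm3}
Let $D,K\ge2$. In either system and over any field, every scheme downloads at least $KL$ symbols. Every scheme secure against a dishonest user downloads at least $DL$ symbols.
\end{theorem}

\begin{corollary}\label{cor}
Fix $K$ and let $D\to\infty$, with $q\ge D+2$. In either system, the optimal rate against a dishonest user is $(1-o(1))/D$. For every $L\ge1$, a rate of $(1-O(1/\log D))/D$ is achievable against such a user with upload cost $O(D^3)$.
\end{corollary}

To see this, take $M=\lceil D/\lfloor\log_KD\rfloor\rceil$ in Theorem~\ref{thm2}. Then $K^b\le D$ and $M=O(D/\log D)$. Theorem~\ref{thm3} gives $R\le1/D$.

\begin{remark}
For a user who follows the protocol, we obtain polynomial upload at a lower rate than $\frac1{K+1}$, and we do not know whether this loss is necessary. We also do not claim that the exponents of $D$ and $K$ in the upload cost are optimal. When $K$ is very large compared to $D$, the two-server approach based on \cite{PSM} has the better dependence on $K$.
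\end{remark}

\section{Achievable Scheme}\label{sec:ach}

\subsection{Motivating Example}
\begin{example}
Consider HetDAPAC with $D=M=3$ and $q=5$. Server~1 returns one linear combination. Servers 2, 3 and 4 each return $K$ combinations, one for each value of $x_1$. The user keeps those with $x_1=v_1$ and adds the four resulting combinations. A message with $x_1=v_1$ appears at servers 1 and 4, at server~2 if $x_2=v_2$, and at server~3 if $x_3=v_3$. Up to a nonzero factor common to all servers, its coefficients are those in Table~\ref{tab}. Only $W_\bv$ survives in the sum.

\begin{table}[htbp]
\centering
\caption{Coefficients in $\mathbb F_5$ of a message with $x_1=v_1$.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Message label & DB 1 & DB 2 & DB 3 & DB 4 & Sum\\
\hline
$x_2\ne v_2,\ x_3\ne v_3$ & 3 & -- & -- & 2 & 0\\
$x_2= v_2,\ x_3\ne v_3$ & 2 & 2 & -- & 1 & 0\\
$x_2\ne v_2,\ x_3= v_3$ & 1 & -- & 2 & 2 & 0\\
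$x_2= v_2,\ x_3= v_3$ & 4 & 4 & 4 & 4 & 1\\
\hline
\end{tabular}
\end{table}

If the message appears at the set of servers $P$, its coefficient at server $n$ is $n^{a-1}\prod_{j\in P\setminus\{n\}}(n-j)^{-1}$. Here, $a$ counts the positions on the cycle $1,2,3,1$ at which an agreement with $\bv$ is followed by a disagreement. This coefficient is a product of nonzero factors that depend only on $(x_1,x_2)$, $(x_2,x_3)$ and $(x_3,x_1)$, respectively. The user can therefore send it as three $K\times K$ tables. With $D$ attributes, $D$ such tables suffice.
\end{example}

\subsection{Proof of Theorem~\ref{thm1}}

\subsubsection{Server Groups}
We choose disjoint groups of servers $G_1,\ldots,G_M$ and disjoint sets of attributes $U_1,\ldots,U_M$. Some servers $n$ are also given a \emph{partner} $\pi(n)\in[D]$.
\begin{itemize}
\item For HetDAPAC, let $U_m=\{m\}$, $G_1=\{1,D+1\}$, and $G_m=\{m\}$ for $m\ge2$. Servers $2,\ldots,M$ and $D+1$ have partner~1. Put $w=1$.
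\item For DAPAC, let $U_m=G_m=\{2m-1,2m\}$. The two servers of a group are each other's partners. Put $w=2$.
\end{itemize}
The servers in $G=\bigcup_mG_m$ are called \emph{active}. Since $|G|\le D+1\le q-1$, we can give them distinct nonzero public points $t_n\in\F$.

We have $|U_m|=w\le b$ and $Mb\ge D$. Hence, we can partition $[D]$ into blocks $B_1,\ldots,B_M$ with $U_m\subseteq B_m$ and $|B_m|\le b$. Group indices are cyclic, so that $B_{M+1}=B_1$. Let
\begin{align}
E_m=U_m\cup B_{m+1},\qquad \Delta=MK^{b+w},
\end{align}
and note that $\sum_mK^{|E_m|}\le\Delta$.

Write $\bx_E$ for the restriction of $\bx$ to $E\subseteq[D]$, and define
\begin{align}
T(\bx)&=\{m\in[M]:\bx_{U_m}=\bv_{U_m}\},\\
P(\bx)&=\textstyle\bigcup_{m\in T(\bx)}G_m,\\
a(\bx)&=|\{m\in T(\bx):\bx_{E_m}\ne\bv_{E_m}\}|.
\end{align}
For $n\in G$, define the weight
\begin{align}
\lambda_n(\bx)=t_n^{a(\bx)-1}\prod_{j\in P(\bx)\setminus\{n\}}(t_n-t_j)^{-1}. \label{eq:lambda}
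\end{align}
We say that $\bx$ is \emph{covered} if $|G_m|=2$ for some $m\in T(\bx)$. This means $x_1=v_1$ for HetDAPAC, and $T(\bx)\ne\emptyset$ for DAPAC.

\begin{lemma}\label{lem:id}
Let $\kappa=(-1)^{|G|-1}\prod_{n\in G}t_n^{-1}$. For every covered $\bx$,
\begin{align}
\sum_{n\in P(\bx)}\lambda_n(\bx)=\begin{cases}\kappa,&\bx=\bv,\\0,&\bx\ne\bv.\end{cases}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $P=P(\bx)$. Every polynomial $f$ of degree less than $|P|$ satisfies
\begin{align}
f(t)=\sum_{n\in P}f(t_n)\prod_{j\in P\setminus\{n\}}\frac{t-t_j}{t_n-t_j}. \label{eq:lag}
\end{align}
If $\bx=\bv$, then $P=G$ and $a(\bx)=0$. Taking $f=1$ and $t=0$ in \eqref{eq:lag} gives $1=\kappa^{-1}\sum_{n\in G}\lambda_n(\bv)$.

Now let $\bx\ne\bv$. Suppose that $a(\bx)=0$. Then, for every $m\in T(\bx)$, the label $\bx$ agrees with $\bv$ on $B_{m+1}$. As $U_{m+1}\subseteq B_{m+1}$, this gives $m+1\in T(\bx)$. Since $T(\bx)$ is nonempty, going around the cycle shows that $\bx$ agrees with $\bv$ on every block, a contradiction. Thus, $a(\bx)\ge1$.

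On the other hand, $a(\bx)\le|T(\bx)|\le|P|-1$, because one of the groups that make up $P$ has two members. Therefore, $f(t)=t^{a(\bx)-1}$ is a polynomial of degree at most $|P|-2$. Comparing the coefficients of $t^{|P|-1}$ in \eqref{eq:lag} gives $\sum_{n\in P}\lambda_n(\bx)=0$.
\end{IEEEproof}

\subsubsection{Query Construction}
For $n\in G$ and $m\in[M]$, let $\beta_{nm}=\prod_{j\in G_m\setminus\{n\}}(t_n-t_j)^{-1}$, where an empty product is~1. For $u\in[K]^{E_m}$, put
\begin{align}
\rho_n(m,u)=\begin{cases}
1,&u_{U_m}\ne\bv_{U_m},\\
t_n\beta_{nm},&u_{U_m}=\bv_{U_m},\ u\ne\bv_{E_m},\\
\beta_{nm},&u=\bv_{E_m}.
\end{cases}\label{eq:rho}
\end{align}
All these values are nonzero. Comparing with \eqref{eq:lambda},
\begin{align}
\lambda_n(\bx)=t_n^{-1}\prod_{m=1}^M\rho_n(m,\bx_{E_m}). \label{eq:fact}
\end{align}
The user draws independent uniform masks $r(m,u)\in\F\setminus\{0\}$ for all $m\in[M]$ and $u\in[K]^{E_m}$. The query to active server $n$ consists of the $M$ tables
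\begin{align}
h_n(m,u)=r(m,u)\,\rho_n(m,u). \label{eq:query}
\end{align}
The other servers are not used. The upload cost is at most $|G|\Delta$. Since $|G|=M+1$ for HetDAPAC and $|G|=2M$ for DAPAC, this is the bound in Theorem~\ref{thm1}.

\subsubsection{Answer Generation}
Active server $n$ gives each accessible message the coefficient
\begin{align}
\eta_n(\bx)=t_n^{-1}\prod_{m=1}^Mh_n(m,\bx_{E_m}).
\end{align}
If it has a partner, it forms the $K$ \emph{packets}
\begin{align}
\sum_{\bx\in\mathcal X_n:\ x_{\pi(n)}=k}\eta_n(\bx)W_\bx\in\F^L,\qquad k\in[K].
\end{align}
We call the packet with $k=v_{\pi(n)}$ \emph{selected}. The server does not know which one this is. An active server without a partner forms the single packet $\sum_{\bx\in\mathcal X_n}\eta_n(\bx)W_\bx$, which is selected. There are $MK+1$ packets for HetDAPAC and $2MK$ for DAPAC, which gives the stated rates.

Each packet is padded before it is sent. The common randomness contains independent uniform $s_{nk}\in\F^L$, $k\in[K]$, for each server $n$ with a partner. Independently, it contains one $z_n\in\F^L$ for each responding server, uniform subject to $\sum_nz_n=0$. Server $n$ computes
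\begin{align}
\tilde z_n=z_n-\sum_{j:\ \pi(j)=n}s_{j,v_n}.
\end{align}
For the central server the sum is empty. A server with a partner adds the pad $\tilde z_n+s_{nk}$ to packet $k$. A server without a partner adds $\tilde z_n$ to its packet.

For a list $\mathbf a$ with one vector of $\F^L$ for each packet, let $\Sigma(\mathbf a)$ be the sum of the vectors in the selected positions. Let $Z=\{\mathbf a:\Sigma(\mathbf a)=0\}$.

\begin{lemma}\label{lem:pad}
The list of pads is uniformly distributed on $Z$.
\end{lemma}

\begin{IEEEproof}
In the sum of the selected pads, each $s_{n,v_{\pi(n)}}$ is added by server $n$ and subtracted by server $\pi(n)$. Given these variables, the selected pads are therefore $(z_n)_n$ shifted by a fixed tuple with sum zero. Hence, they are uniform among tuples with sum zero. Each remaining pad contains a variable $s_{nk}$, with $k\ne v_{\pi(n)}$, that occurs in no other pad.
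\end{IEEEproof}

\subsubsection{Correctness, Privacy and Secrecy}
For HetDAPAC, all selected packets contain only labels with $x_1=v_1$. Such a label occurs in the selected packets of servers 1 and $D+1$, and in that of server $m\in\{2,\ldots,M\}$ exactly when $x_m=v_m$. For DAPAC, $\bx$ occurs in the selected packet of $n\in G_m$ exactly when $m\in T(\bx)$. Thus, in both systems, a covered label occurs in the selected packets of exactly the servers in $P(\bx)$, and any other label occurs in none.

Put $r(\bx)=\prod_mr(m,\bx_{E_m})$. By \eqref{eq:fact} and \eqref{eq:query}, we have $\eta_n(\bx)=r(\bx)\lambda_n(\bx)$. By Lemma~\ref{lem:id}, the selected packets sum to
\begin{align}
\sum_{\bx\text{ covered}}r(\bx)W_\bx\sum_{n\in P(\bx)}\lambda_n(\bx)=\kappa\,r(\bv)W_\bv. \label{eq:sum}
\end{align}
The pads cancel in this sum and $\kappa r(\bv)\ne0$, so the user recovers $W_\bv$. For later use, note that \eqref{eq:sum} holds whenever the tables have the form \eqref{eq:query}, even if some masks are zero.

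For every $\bv$, the entries $h_n(m,u)$ seen by one server are independent and uniform on $\F\setminus\{0\}$, since $\rho_n(m,u)\ne0$. This proves attribute privacy.

Finally, fix the queries and the messages. By Lemma~\ref{lem:pad} and \eqref{eq:sum}, the answers are uniform on $\{\mathbf a:\Sigma(\mathbf a)=\kappa r(\bv)W_\bv\}$. This distribution depends on the database only through $W_\bv$. As $W_\bv$ is independent of $\mathcal W_{\bar\bv}$, database secrecy follows.

\section{Scheme for a Dishonest User}\label{sec:dis}
We now prove Theorem~\ref{thm2}. The sum \eqref{eq:sum} involves no other message as long as the tables have the form \eqref{eq:query} for the true $\bv$. No single server can test this. We express the condition as the vanishing of a sum of locally computed vectors, using linear secret sharing and local multiplication of shares \cite{Shamir,BGW}. In the manner of \cite{GIKM}, a nonzero sum then makes the answers useless.

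\subsubsection{Consistency Relations}
Order each $E_m$ with the elements of $U_m$ first. Let $\mathcal E$ consist of all singletons in $[D]$ and all nonempty initial segments of the sets $E_m$. A \emph{witness} is a vector $\omega$ over $\F$ with two kinds of entries: an entry $r(m,u)$ for each table position, and an entry $y(E,u)$ for each $E\in\mathcal E$ and $u\in[K]^E$. Its length is at most
\begin{align}
\Delta+DK+2\Delta\le4\Delta,
\end{align}
since $K+\cdots+K^s\le2K^s$ and $DK\le MbK\le\Delta$.

We impose three families of relations. For $n\in[D]$ and $k\in[K]$,
\begin{align}
y(\{n\},k)=\mathbf 1[v_n=k]. \label{eq:r1}
\end{align}
For consecutive nonempty initial segments $E$ and $E\cup\{i\}$ of any $E_m$, and for $u\in[K]^{E\cup\{i\}}$,
\begin{align}
y(E\cup\{i\},u)-y(E,u_E)\,y(\{i\},u_i)=0. \label{eq:r2}
\end{align}
For $n\in G$ and every table position $(m,u)$,
\begin{align}
r(m,u)\big[&1+(t_n\beta_{nm}-1)\,y(U_m,u_{U_m})\nonumber\\
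&+(1-t_n)\beta_{nm}\,y(E_m,u)\big]=h_n(m,u). \label{eq:r3}
\end{align}
By induction along the initial segments, \eqref{eq:r1} and \eqref{eq:r2} hold if and only if $y(E,u)=\mathbf 1[\bv_E=u]$ for all $E$ and $u$. In that case, the bracket in \eqref{eq:r3} equals $\rho_n(m,u)$ in each of the three cases of \eqref{eq:rho}. Hence, a witness satisfying all the relations exists if and only if the tables have the form \eqref{eq:query} for some masks in $\F$.

Every relation has the form $\phi(\omega)=\xi$. Here, $\phi$ is a public polynomial of degree at most two, and $\xi$ is either zero or a value known to one specified server.

\subsubsection{Query Construction}
Fix distinct nonzero $\tau_1,\tau_2,\tau_3\in\F$. The user sends the tables \eqref{eq:query} as before and forms the corresponding witness $\omega$. It draws an independent uniform vector $p$ of the same length and also sends
\begin{align}
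\sigma_i=\omega+\tau_ip
\end{align}
to server $i$, for $i=1,2,3$. Each $\sigma_i$ is uniform and independent of the tables, for every $\bv$. Thus, attribute privacy is preserved. The upload cost is at most $(|G|+12)\Delta$, as claimed. A server replaces any query of the wrong format by the all-zero query.

\subsubsection{Answer Generation}
Choose $\alpha_i,\theta_i\in\F$ such that every polynomial $f$ of degree at most two has constant term $\sum_{i=1}^3\alpha_if(\tau_i)$ and quadratic coefficient $\sum_{i=1}^3\theta_if(\tau_i)$. For arbitrary queries, define the \emph{check vector} $c\in\F^J$. It consists of the entries of
\begin{align}
\theta_1\sigma_1+\theta_2\sigma_2+\theta_3\sigma_3, \label{eq:c1}
\end{align}
followed, for each relation $\phi(\omega)=\xi$, by the entry
\begin{align}
\alpha_1\phi(\sigma_1)+\alpha_2\phi(\sigma_2)+\alpha_3\phi(\sigma_3)-\xi. \label{eq:c2}
\end{align}
Its length satisfies $J\le(|G|+7)\Delta$. Each term in \eqref{eq:c1} and \eqref{eq:c2} is known to one specified server. Collecting the terms by server gives $c=\sum_nc_n$, where server $n$ computes $c_n$ from its own query and attribute.

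\begin{lemma}\label{lem:check}
The prescribed queries give $c=0$. Conversely, if any queries give $c=0$, then their tables have the form \eqref{eq:query} for the true $\bv$ and some masks in $\F$.
\end{lemma}

\begin{IEEEproof}
The vector \eqref{eq:c1} is zero if and only if $\sigma_i=\omega+\tau_ip$, $i=1,2,3$, for some vectors $\omega$ and $p$. In that case, $\phi(\omega+tp)$ has degree at most two in $t$, so \eqref{eq:c2} equals $\phi(\omega)-\xi$. Thus, $c=0$ exactly when the $\sigma_i$ have this form and $\omega$ satisfies all the relations.
\end{IEEEproof}

The servers share additional independent uniform symbols $g_2,\ldots,g_{L+J}$. These define an $L\times J$ matrix $\Gamma$ with $\Gamma_{\ell j}=g_{\ell+j}$. For fixed $c\ne0$, the vector $\Gamma c$ is uniform on $\F^L$. Indeed, if $j$ is the last nonzero position of $c$, then entry $\ell$ of $\Gamma c$ involves $g_{\ell+j}$, and no earlier entry does.

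Now all servers respond. An active server forms its packets as in Section~\ref{sec:ach}. An inactive server has no partner and forms one zero packet, which is selected. Every server $n$ adds $\Gamma c_n$ to each of its packets and then adds the pads. The variables $z_n$ now range over all servers, and Lemma~\ref{lem:pad} applies unchanged.

The number of packets is $MK+1+(D-M)$ for HetDAPAC and $2MK+(D-2M)$ for DAPAC, which gives the stated rates. The pads use at most twice as many symbols as are downloaded, and $\Gamma$ uses $L+J-1$ symbols. This proves the claim on common randomness. For the prescribed queries, $\sum_n\Gamma c_n=\Gamma c=0$, so the user decodes by \eqref{eq:sum}.

\subsubsection{Secrecy}
Fix $\bv$, the messages, and the randomness of a dishonest user, so that its strategy is deterministic. We may assume that it contacts every server, since it can ignore answers. Let $\mathbf a$ be any candidate list of answers. Running the strategy against $\mathbf a$ determines queries $Q(\mathbf a)$ and their check vector $c(\mathbf a)$. Neither depends on the messages or on $\mathcal S$.

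By induction on the order of contact, the user observes $\mathbf a$ if and only if the answers to the fixed queries $Q(\mathbf a)$ equal $\mathbf a$. Let $V(\mathbf a)$ be the sum of the selected packets for these queries, before the terms $\Gamma c_n$ and the pads are added. The pads are uniform on $Z$ and independent of $\Gamma$. Therefore,
\begin{align}
\Pr[A=\mathbf a]=\frac1{|Z|}\Pr_\Gamma\big[\Sigma(\mathbf a)=V(\mathbf a)+\Gamma c(\mathbf a)\big]. \label{eq:view}
\end{align}
If $c(\mathbf a)\ne0$, the right side equals $q^{-L}/|Z|$, whatever the messages are. If $c(\mathbf a)=0$, Lemma~\ref{lem:check} and \eqref{eq:sum} give $V(\mathbf a)=\kappa r(\bv)W_\bv$, with masks determined by $Q(\mathbf a)$. In both cases, \eqref{eq:view} depends on the database only through $W_\bv$. This proves \eqref{eq:dis}, and with it Theorem~\ref{thm2} and Remark~\ref{rmk:any}.

\section{Proof of Theorem~\ref{thm3}}\label{sec:conv}
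A DAPAC scheme is a HetDAPAC scheme with an empty central answer, so it suffices to consider HetDAPAC.

\subsection{The Bound $DL$}
Fix $\bv$ and $n\in[D]$, and let $\bv'$ differ from $\bv$ only in position $n$. A dishonest user with attributes $\bv'$ can send the queries prescribed for $\bv$. Every server other than $n$ then answers exactly as in an honest retrieval for $\bv$. Since $\bv\ne\bv'$, condition \eqref{eq:dis} shows that $W_\bv$ is independent of $(Q,(A_j)_{j\ne n})$ in that honest retrieval. By correctness,
\begin{align}
H(A_n)\ge I\big(W_\bv;A_n\,\big|\,Q,(A_j)_{j\ne n}\big)=L.
\end{align}
Summing over $n\in[D]$ gives the bound.

\subsection{The Bound $KL$}
For a set of labels $X$, let $W_{X^c}$ denote the messages outside $X$. In a retrieval for $\bv$, define
\begin{align}
f(X)&=H(A|W_{X^c},Q,\mathcal S),\\
f_n(X)&=H(A_n|W_{X^c},Q,\mathcal S).
\end{align}
The queries are independent of $(\mathcal W,\mathcal S)$. By attribute privacy, $f_n(X)$ therefore depends only on $v_n$ and $X\cap\mathcal X_n$ for $n\in[D]$, and $f_{D+1}(X)$ depends only on $X$.

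Order each of the $D$ attribute alphabets independently and uniformly at random. At step $j\in[K]$, let $\bv$ consist of the $j$th value of every alphabet. Let $X_j$ be the set of labels that use only the first $j$ values of each alphabet, with $X_0=\emptyset$. For $n\in[D]$, let $Y_n$ be the set of labels in $X_j$ that agree with $\bv$ in position $n$ and nowhere else. Let $Y_{D+1}=X_{j-1}$. These $D+1$ sets are disjoint. Since $D\ge2$, their union $Y$ lies in $X_j\setminus\{\bv\}$. By correctness,
\begin{align}
\sum_{n=1}^{D+1}f_n(X_j)\ge f(X_j)&=L+f(X_j\setminus\{\bv\})\nonumber\\
&\ge L+f(Y). \label{eq:cv1}
\end{align}

Given $(W_{Y^c},Q,\mathcal S)$, each dedicated answer $A_n$ is a function of the messages in $Y_n$. These answers are thus conditionally independent, with joint conditional entropy $\sum_{n\in[D]}f_n(Y_n)$. Conditioning further on the messages in $Y_1,\ldots,Y_D$ determines them and leaves $A_{D+1}$ with entropy $f_{D+1}(Y_{D+1})$. Hence,
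\begin{align}
f(Y)\ge\sum_{n=1}^{D+1}f_n(Y_n). \label{eq:cv2}
\end{align}

Let $F_n(j)$ be the expectation of $f_n(X_j)$ at step $j$ over the orderings, and let $F_n(0)=0$. Then $f_n(Y_n)$ has expectation $F_n(j-1)$. This is immediate for $n=D+1$, and for $j=1$, where $Y_n$ is empty. In the other cases, the pair $(v_n,Y_n)$ at step $j$ has the same distribution as $(v_n,X_{j-1}\cap\mathcal X_n)$ at step $j-1$. Combining \eqref{eq:cv1} and \eqref{eq:cv2},
\begin{align}
\sum_{n=1}^{D+1}\big(F_n(j)-F_n(j-1)\big)\ge L,\qquad j\in[K].
\end{align}
Summing over $j$ gives $\sum_nF_n(K)\ge KL$. Since $F_n(K)$ is at most the length of $A_n$, the download cost is at least $KL$.

\end{document}
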